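# Counting Proofs for Federated Random Forests on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FedForest, due to Khellaf, Scornet, Bellet and Josse, grows decision trees from client summaries. Its main guarantee is that a $B$-quantile sketch recovers pooled ranks within $1/B$ and that candidate splits can be scored exactly, however much the clients differ. We give short, self-contained proofs of this guarantee and of the two companion theorems on averaged local gains. The rank bound follows from one identity between integer parts. The $O_p(K/n_\nu)$ bound on averaged gains follows from one cancellation, with explicit constants and without the Taylor expansion and two side conditions of the original proof. We also show that the accompanying $3/(2B)$ corollary on child assignments is false for very unbalanced splits. We correct it, and we recover the claimed constant for all splits of distinct values by removing interpolation from the algorithm.

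## 1 Introduction

A CART tree [2] chooses each split by listing thresholds and comparing their impurity reductions. When the records belong to several clients, both operations must work from summaries. Khellaf et al. [1] obtain thresholds by merging local quantiles and score them by adding local statistics.

We take their main result to be the fidelity guarantee for this procedure: the rank bound [1, Theorem 3.1] together with exact evaluation [1, Theorem 3.5]. Their Theorems 3.3 and 3.4 concern *AvgImp*, a cheaper rule that averages local gains. We prove all four theorems at full strength, using no result from [1].

**Related work.** The fact that evenly spaced order statistics leave one bin per site uncertain is classical. It underlies regular sampling [3] and the merging of quantile summaries [4]. The closest predecessor for our counting argument is Yıldız et al. [5], who merge equi-depth histograms by placing the mass of each bin at an endpoint. Our Proposition 4 uses a shifted version of their construction.

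Exact distributed tree induction from sufficient statistics appears in Caragea et al. [6]. The bias of empirical impurities is also well studied, for split selection [7, 8] and for entropy estimation [9]. Our Lemma 8 consists of Bessel's correction and a standard entropy bias bound (see [9]). We claim no novelty for it, and we include its proof.

**Our contributions.** First, we derive **the rank bound from one equivalence** (Section 3.1). It replaces the local error estimate and the triangle-inequality step of [1], and it covers ties and both tails at once. The original proof is already short and rests on the same one-bin fact, so the saving here is modest.

Next, we give **one argument for the AvgImp bound under all three impurities** (Section 3.2). This is the larger simplification. The proof in [1] derives a formula for the heterogeneity term of each criterion and expands a Kullback–Leibler divergence to second order. It also assumes balanced splits and class proportions bounded away from zero. We need none of these steps or conditions, because the population impurity cancels when we work with totals. In the same notation, the other two theorems take a few lines each.

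Finally, we **correct the corollary on child assignments** [1, Corollary 3.2], which cannot be proved as stated.

## 2 Problem Setting and Background

There are $K$ clients, and each record consists of a client label $H$, features $X$ and an outcome $Y$. A split $(j,t)$ divides a node $\nu$ into the regions $L=\nu\cap\{x_j\le t\}$ and $R=\nu\cap\{x_j>t\}$. For $m\in\{\nu,L,R\}$, let $\mathcal S_m$ be the records in $m$, and let $\mathcal S_{m,k}$ be those belonging to client $k$. Their sizes are $n_m$ and $n_{m,k}$. We put $w_k=n_{\nu,k}/n_\nu$ and omit terms of weight zero.

### 2.1 Centralized Split Selection

Each standard impurity is a concave function of a sample mean:

$$
I(A)=\varphi\Big(\frac1{|A|}\sum_{i\in A}z(y_i)\Big). \tag{1}
$$

| Criterion | $z(y)$ | $\varphi$ |
|---|---|---|
| Variance | $(y,y^2)$ | $\varphi(u,v)=v-u^2$ |
| Gini | $e_y\in\mathbb R^C$ | $\varphi(p)=1-\sum_c p_c^2$ |
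| Entropy | $e_y\in\mathbb R^C$ | $\varphi(p)=-\sum_c p_c\log p_c$ |

Here $e_y$ is the indicator vector of class $y$ among $C$ classes. Logarithms are natural, and $0\log0=0$.

Define the *total impurity* $W(A)=|A|\,I(A)$, with $W(\varnothing)=0$. Centralized CART searches the midpoints between consecutive distinct feature values for the largest gain $\Delta I=\Delta I(j,t;\mathcal S_\nu)$, where

$$
n_\nu\,\Delta I=W(\mathcal S_\nu)-W(\mathcal S_L)-W(\mathcal S_R). \tag{2}
$$

### 2.2 Heterogeneity Scenarios

Among the results of Section 3, only Theorem 5 uses a sampling model. The others are deterministic, so they allow any covariate or outcome shift.

**Assumption A (Homogeneous clients).** Given the client labels, the pairs $(X_i,Y_i)$ are i.i.d. with a law that does not depend on those labels.

This is the condition $(X,Y)\perp H$ in the sampling model of [1].

## 3 Federated CART

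### 3.1 Candidate Split Generation

Fix a node, a feature and an integer $B\ge2$. Let $F_k$ be client $k$'s empirical distribution function at the node, so that $F=\sum_k w_kF_k$ is the pooled one.

**The quantile sketch.** Client $k$ reports its minimum $q_{k,0}$ and the quantiles

$$
q_{k,b}=\min\{x:F_k(x)\ge b/B\},\qquad b=1,\dots,B.
$$

Its interpolant $\tilde F_k$ is $0$ below $q_{k,0}$ and $1$ from $q_{k,B}$ onward. In between,

$$
B\tilde F_k(x)=b+\frac{x-q_{k,b}}{q_{k,b+1}-q_{k,b}}
\qquad\text{for } q_{k,b}\le x<q_{k,b+1}.
$$

Repeated quantiles give empty intervals, hence jumps. The server forms $\tilde F=\sum_k w_k\tilde F_k$ and proposes the thresholds

$$
t_b=\min\{x:\tilde F(x)\ge b/B\},\qquad b=1,\dots,B-1.
$$

Our analysis counts the reported quantiles up to $x$:

$$
N_k(x)=\#\{b\in\{1,\dots,B\}:q_{k,b}\le x\},\qquad N=\sum_k w_kN_k.
$$

**Theorem 1 (Rank error; [1, Theorem 3.1]).** *For every $x$, both $BF(x)$ and $B\tilde F(x)$ belong to $[N(x),N(x)+1)$. In particular,*

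$$
\sup_x|\tilde F(x)-F(x)|\le\frac1B.
$$

**Child assignments.** The fraction of records that two thresholds $t,t'$ send to different children is

$$
D(t,t')=|F(t)-F(t')|.
$$

Corollary 3.2 of [1] asserts that $\min_bD(t,t_b)\le3/(2B)$ for every centralized midpoint $t$. Its proof needs a level $b/B$ within $1/(2B)$ of $F(t)$. Near the extremes there is none, since $b=0$ and $b=B$ are excluded. The argument does give the following.

**Corollary 2 (Corrected midpoint approximation).** *Suppose $\tilde F$ is continuous, as it is when no client reports a repeated value. Then, for every threshold $t$,*

$$
\min_bD(t,t_b)<
\begin{cases}
3/(2B)&\text{if } \frac1{2B}\le F(t)\le1-\frac1{2B},\\[2pt]
2/B&\text{otherwise.}
\end{cases}
$$

Continuity ensures that $\tilde F(t_b)=b/B$, which [1] uses implicitly. Some condition on ties is necessary. If a single client holds the $n_\nu>B$ values $0,1,\dots,1$, then every $t_b$ equals $1$ and $D(1/2,t_b)=1-1/n_\nu$.

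Even without ties, the constant $2$ cannot be lowered.

**Proposition 3 (Failure at the extremes).** *For all integers $B\ge2$ and $M\ge3$, there is a two-client dataset with distinct feature values and continuous $\tilde F$ whose optimal CART threshold $t$ satisfies*

$$
\min_bD(t,t_b)=\frac{2M-2}{(M+2)B}.
$$

*This equals $1.6/B$ for $M=13$ and tends to $2/B$ as $M\to\infty$.*

**Candidates without interpolation.** The count $N$ restores the claimed constant, with the same messages and the same number of candidates.

**Proposition 4 (Approximation of all midpoints).** *Suppose the pooled feature values are distinct and $n_\nu\ge B$. Let*

$$
\tau_b=\min\{x:N(x)\ge b-\tfrac12\},\qquad b=1,\dots,B-1.
$$

*Then every centralized midpoint $t$ satisfies $\min_bD(t,\tau_b)<3/(2B)$.*

If $n_\nu<B$, the sketches contain every feature value, and the server can list the midpoints exactly. The four statements above are proved in Appendix A.1.

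### 3.2 Federated Impurity Reduction

**Averaging local gains.** AvgImp scores a split by

$$
\widehat{\Delta I}=\sum_k w_k\,\Delta I(j,t;\mathcal S_{\nu,k}).
$$

For $m\in\{\nu,L,R\}$, put

$$
J_m=W(\mathcal S_m)-\sum_kW(\mathcal S_{m,k}).
$$

Concavity in (1) gives $J_m\ge0$. Subtracting each client's version of (2) from the pooled version gives

$$
n_\nu\big(\Delta I-\widehat{\Delta I}\big)=J_\nu-J_L-J_R. \tag{3}
$$

Both sides are read as zero at an empty node.

**Theorem 5 (AvgImp error; [1, Theorem 3.3]).** *Fix a node and a split. Suppose Assumption A holds and, for regression, that $\mathbb E[Y^2]<\infty$. Define the finite constants*

$$
\kappa_m=\begin{cases}
\operatorname{Var}(Y\mid X\in m)&\text{for variance},\\
1&\text{for Gini},\\
C-1&\text{for entropy},
\end{cases}
$$

*taking $\kappa_m=0$ if region $m$ has probability zero. Then*

$$
\mathbb E\Big[n_\nu\big|\widehat{\Delta I}-\Delta I\big|\Big]\le K(\kappa_\nu+\kappa_L+\kappa_R).
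$$

*In particular, $|\widehat{\Delta I}-\Delta I|=O_p(K/n_\nu)$.*

As in the proof in [1], the node and split are fixed independently of the sample. The number of clients and their sizes are arbitrary.

**Heterogeneous clients.** Let $\mathcal E(m)=J_m/n_m$ be the Jensen gap of region $m$, taken to be zero if $n_m=0$.

**Theorem 6 (Impurity decomposition; [1, Theorem 3.4]).** *For any data at a nonempty node,*

$$
\Delta I=\widehat{\Delta I}+\mathcal E(\nu)-\frac{n_L}{n_\nu}\mathcal E(L)-\frac{n_R}{n_\nu}\mathcal E(R).
$$

*Moreover, $\mathcal E(\nu)\ge0$. Equality holds exactly when all clients present at $\nu$ have the same outcome mean (regression) or the same class proportions (classification) there.*

**Exact evaluation.** The correction term disappears if the server adds the statistics before applying $\varphi$.

**Theorem 7 (Additive summaries; [1, Theorem 3.5]).** *Let*

$$
\mathbf s_{m,k}=\sum_{i\in\mathcal S_{m,k}}(1,z(y_i)),\qquad \mathbf s_m=\sum_k\mathbf s_{m,k}.
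$$

*Put $\Psi(r,Z)=\varphi(Z/r)$ for $r>0$ and $\Psi(0,0)=0$. Then*

$$
\Delta I=\Psi(\mathbf s_\nu)-\frac{n_L}{n_\nu}\Psi(\mathbf s_L)-\frac{n_R}{n_\nu}\Psi(\mathbf s_R).
$$

These three theorems are proved in Appendices A.2–A.4.

## 4 Conclusion

Both error bounds for FedForest come from adding one contribution per client. In the sketch, a client leaves less than one of its bins uncertain. In AvgImp, a client's total impurity has a bias bounded independently of its sample size. These two facts, with the representation (1), yield all four theorems of [1]. Like the original results, ours concern a single node and do not compare the predictions of entire forests.

## Appendix A: Proofs

### A.1 Candidate thresholds

**Proof of Theorem 1.** For $b=1,\dots,B$, the definitions of $q_{k,b}$ and $\tilde F_k$ give

$$
BF_k(x)\ge b\iff x\ge q_{k,b}\iff B\tilde F_k(x)\ge b.
$$

So $BF_k(x)$ and $B\tilde F_k(x)$, which lie in $[0,B]$, both have integer part $N_k(x)$. Their $w$-weighted averages therefore lie in $[N(x),N(x)+1)$. ∎

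**Proof of Corollary 2.** Continuity gives $\tilde F(t_b)=b/B$, so Theorem 1 gives

$$
D(t,t_b)<\frac1B+\Big|F(t)-\frac bB\Big|.
$$

For the best $b\in\{1,\dots,B-1\}$, the last term is at most $1/(2B)$ in the first case and at most $1/B$ in the second. ∎

**Proof of Proposition 3.** Use a single feature. Give client 1 a set of $BM$ distinct values whose smallest $2M$ are

$$
1,\ 2,\ \dots,\ 2M-1,\ M+M^2.
$$

Give client 2 a set of $2B$ distinct values, all larger than those of client 1. Neither sketch repeats a value, so $\tilde F$ is continuous.

We have $n_\nu=(M+2)B$, $w_1=M/(M+2)$, $q_{1,1}=M$ and $q_{1,2}=M+M^2$. The point $3M$ lies strictly between these two quantiles, where $\tilde F$ is strictly increasing, and

$$
B\tilde F(3M)=\frac M{M+2}\Big(1+\frac{2M}{M^2}\Big)=1.
$$

Hence the smallest candidate is $t_1=3M$. It sends $2M-1$ records left, whereas the midpoint $t=3/2$ sends one. This gives the stated disagreement.

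Finally, assign outcome $1$ to the smallest value and outcome $0$ to all others. Then $t=3/2$ is the only midpoint with two pure children, so CART selects it. ∎

**Proof of Proposition 4.** Put $h=n_\nu/B\ge1$ and $r_b=n_\nu F(\tau_b)$. Just left of $\tau_b$, the rank is $r_b-1$ and $N<b-\frac12$. Applying $N\le BF<N+1$ there and at $\tau_b$ gives

$$
(b-\tfrac12)h\le r_b<(b+\tfrac12)h+1.
$$

A midpoint $t$ has rank $r=n_\nu F(t)\in[1,n_\nu-1]$. There are three cases.

- If $r\le r_1$, then $r_1-r\le r_1-1<3h/2$.
- If $r\ge r_{B-1}$, then $r-r_{B-1}<Bh-(B-\frac32)h=3h/2$.
- Otherwise, $r$ lies in some interval $[r_b,r_{b+1}]$, whose length is less than $2h+1\le3h$.

In each case some $b$ satisfies $|r-r_b|<3h/2$. Divide by $n_\nu$. ∎

### A.2 AvgImp in the homogeneous setting

**Lemma 8 (Bias of total impurity).** *Let $A$ consist of $r\ge0$ i.i.d. copies of $Y$, square-integrable in the regression case, and let $\theta=\varphi(\mathbb E z(Y))$. Then*

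$$
r\theta-\kappa\le\mathbb E\,W(A)\le r\theta,
$$

*where $\kappa$ is $\operatorname{Var}(Y)$ for variance, $1$ for Gini and $C-1$ for entropy.*

*Proof.* The case $r=0$ is trivial, so let $r\ge1$. For variance, Bessel's correction gives $\mathbb E W(A)=(r-1)\theta$. The same holds for Gini, which is the sum of the variances of the class indicators and has $\theta\le1$.

For entropy, the upper bound is Jensen's inequality. For the lower bound, discard classes of probability zero. A class of probability $p>0$ has empirical frequency $\hat p$ with $\mathbb E\hat p^2=p^2+p(1-p)/r$. Since $\log u\le u-1$,

$$
\mathbb E[\hat p\log\hat p]\le\mathbb E\Big[\hat p\log p+\hat p\Big(\frac{\hat p}{p}-1\Big)\Big]=p\log p+\frac{1-p}{r}.
$$

Sum over classes and multiply by $-r$. ∎

**Proof of Theorem 5.** Fix a region $m\in\{\nu,L,R\}$. If it has probability zero, then $J_m=0$ almost surely. Otherwise, condition on the client labels and on which records fall in $m$. The outcomes in $\mathcal S_m$ are then i.i.d. with the law of $Y$ given $X\in m$. Let $\theta$ be the impurity of that law. By Lemma 8, the conditional expectation of $J_m$ is at most

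$$
n_m\theta-\sum_{k=1}^K(n_{m,k}\theta-\kappa_m)=K\kappa_m.
$$

Since each $J_m$ is nonnegative, (3) gives $n_\nu|\widehat{\Delta I}-\Delta I|\le J_\nu+J_L+J_R$. Taking expectations proves the bound, and Markov's inequality gives the $O_p$ statement. ∎

### A.3 Impurity decomposition

**Proof of Theorem 6.** The identity is (3) divided by $n_\nu$, and $\mathcal E(\nu)\ge0$ is Jensen's inequality for $\varphi$. For Gini and entropy, $\varphi$ is strictly concave in the class proportions. For variance, the linear term $v$ cancels and $-u^2$ is strictly concave in the mean. The equality case of Jensen's inequality gives the last claim. ∎

### A.4 Exact evaluation from local statistics

**Proof of Theorem 7.** The sets $\mathcal S_{m,k}$ partition $\mathcal S_m$, so $\mathbf s_m=\big(n_m,\sum_{i\in\mathcal S_m}z(y_i)\big)$. By (1), $n_m\Psi(\mathbf s_m)=W(\mathcal S_m)$. Substitute this into (2). ∎
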